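# A Short Convergence Proof for a Self-Adaptive Split Feasibility Algorithm in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sunthrayuth and Tuyen proved the strong convergence of a self-adaptive Halpern-type method for consistent multiple-set split feasibility problems. In their theorem the domain space is $p$-uniformly convex and uniformly smooth, and the range space is reflexive, strictly convex and smooth. We give a short, self-contained proof of this theorem. One identity for Bregman distances yields a recursion, and weak lower semicontinuity then identifies the limit. The proof needs no case distinction, no a priori bound on the iterates and no uniform continuity of duality mappings. It also works under weaker conditions on the control parameters.

**Keywords** Bregman projection · Banach space · Strong convergence · Self-adaptive method · Multiple-set split feasibility problem

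**Mathematics Subject Classification** 47H09 · 47J25 · 65K05

## 1 Introduction

Throughout, $E$ is a real $p$-uniformly convex and uniformly smooth Banach space, where $1<q\le 2\le p<\infty$ and $\frac1p+\frac1q=1$. The real Banach space $F$ is reflexive, strictly convex and smooth, and $A:E\to F$ is a bounded linear operator with adjoint $A^*$. Given nonempty closed convex sets $C_1,\dots,C_M\subset E$ and $Q_1,\dots,Q_N\subset F$, with $M,N\ge1$, the *multiple-set split feasibility problem* (MSFP) asks for a point of

$$\Omega:=\Big(\bigcap_{i=1}^M C_i\Big)\cap A^{-1}\Big(\bigcap_{j=1}^N Q_j\Big).\tag{1.1}$$

The problem is due to Censor et al. [6]. For $M=N=1$ it is the *split feasibility problem* (SFP) of Censor and Elfving [5].

In Hilbert spaces, the basic method for the SFP is Byrne's CQ algorithm [4],

$$x_{n+1}=P_C\big(x_n-\tau_nA^*(I-P_Q)Ax_n\big),$$

whose admissible step-sizes depend on $\|A\|$. López et al. [10] removed this dependence by computing $\tau_n$ from the current residual. Schöpfer et al. [15] carried the CQ algorithm over to Banach spaces. Alsulami and Takahashi [1] obtained a strongly convergent anchored version for operators from a Hilbert space into a Banach space.

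Sunthrayuth and Tuyen [16] combined these developments. Write $J=J_p^E$ and $J_p^F$ for the duality mappings, $\Pi$ for Bregman projections and $P$ for metric projections. Let $c_q$ be the smoothness constant of $E^*$ (see Sect. 2), and put

$$f_j(x)=\tfrac1p\|(I-P_{Q_j})Ax\|^p,\qquad \nabla f_j(x)=A^*J_p^F(I-P_{Q_j})Ax.$$

Starting from any $x_1\in E$, their method is

$$\begin{cases}
v_{n,0}=x_n,\\
v_{n,j}=J^{-1}\big(Jv_{n,j-1}-\tau_{n,j}\nabla f_j(v_{n,j-1})\big),\quad j=1,\dots,N,\\
y_n=J^{-1}\big(a_{n,0}Jv_{n,N}+\sum_{i=1}^Ma_{n,i}J\Pi_{C_i}v_{n,N}\big),\\
x_{n+1}=J^{-1}\big(\beta_nJx_n+(1-\beta_n)(\alpha_nJu_n+(1-\alpha_n)Jy_n)\big),
\end{cases}\tag{1.2}$$

with the step-sizes

$$\tau_{n,j}=\begin{cases}\dfrac{\rho_nf_j^{p-1}(v_{n,j-1})}{\|\nabla f_j(v_{n,j-1})\|^p},& f_j(v_{n,j-1})\ne0,\\[2mm] 0,&\text{otherwise.}\end{cases}\tag{1.3}$$

Here $\{u_n\}\subset E$, and the parameters satisfy

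$$\begin{gathered}\alpha_n\in(0,1),\qquad \beta_n\in[0,1),\qquad 0<\rho_n<(pq/c_q)^{1/(q-1)},\\ a_{n,0}\ge0,\qquad a_{n,1},\dots,a_{n,M}>0,\qquad \sum_{i=0}^Ma_{n,i}=1.\end{gathered}\tag{1.4}$$

The requirement $a_{n,0}\ge 0$ is tacit in [16], whose proof treats the $a_{n,i}$ as convex weights. It cannot be omitted (Example 4.2). By (1.4), the numbers

$$\kappa_n:=\rho_n\Big(p-\frac{c_q\rho_n^{q-1}}{q}\Big)$$

are positive. The main theorem of [16] reads as follows.

**Theorem 1.1** [16, Theorem 3.1] *Assume that $\Omega\neq\emptyset$, that $u_n\to u$, and that (1.4) holds together with*

- (C1) $\alpha_n\to0$ *and* $\sum_n\alpha_n=\infty$;
- (C2) $\liminf_n\kappa_n>0$;
- (C3) $\liminf_na_{n,i}>0$ *for* $i=1,\dots,M$;
- (C4) $\limsup_n\beta_n<1$.

*Then the sequence $\{x_n\}$ given by (1.2)–(1.3) converges strongly to $\Pi_\Omega u$.*

The proof in [16] first bounds the iterates and then treats two cases by means of Maingé's lemma [11]. That lemma also underlies the general theorem of Aoyama et al. [2] for the normalized duality mapping. Other treatments of Halpern's method move the subsequence analysis into a lemma on real sequences; see Saejung and Yotkaew [14] and, in $\mathbb R^n$, Barros et al. [3]. This raises two questions.

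1. Can Theorem 1.1 be proved directly, without this machinery?
2. Can conditions (C2)–(C4) be relaxed?

We answer both affirmatively. The main point is to replace the usual convexity inequality for Bregman distances by the exact identity (2.5). The terms that the inequality discards give boundedness where it is needed, tie the new iterate to the constraint sets, and identify the limit.

The individual ingredients have precedents.

- Identity (2.5) is the Bregman bias–variance decomposition; see Pfau [12]. Kimura and Sudo [9] study related parallelogram laws in Banach spaces.
- The descent estimate in Step 1 is that of [16], which extends [10]. We reprove it.
- Keeping the residual, divided by $\alpha_n$, inside the recursion is a known way to avoid two cases in Hilbert spaces; see, for instance, Wang [17].
- Comparing distances to the anchor is customary in CAT(0) spaces; see Saejung [13].
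- Ratio conditions like those of Theorem 3.1 occur for Halpern sequences in Hilbert spaces [8].
- The last lines of our proof are the usual argument for Xu's lemma [19].

The attributions to [8, 13, 14, 17] are from memory. Our contribution is the combination of these ideas, which removes the auxiliary steps listed in Remark 3.2.

## 2 Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. For a smooth Banach space $X$, the *duality mapping* $J_p^X:X\to X^*$ is the Gâteaux derivative of $\frac1p\|\cdot\|^p$. It satisfies

$$\langle x,J_p^Xx\rangle=\|x\|^p,\qquad \|J_p^Xx\|=\|x\|^{p-1}.$$

We quote two standard facts. First, $E$ is reflexive and strictly convex, and $J=J_p^E$ is a norm-to-norm continuous bijection with inverse $J_q^{E^*}$ [7]. Second, $E^*$ is $q$-uniformly smooth, so by [18] there is $c_q>0$ such that

$$\tfrac1q\|Jy+\eta\|^q\le\tfrac1q\|y\|^p+\langle y,\eta\rangle+\tfrac{c_q}{q}\|\eta\|^q,\qquad y\in E,\ \eta\in E^*.\tag{2.1}$$

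This inequality is what defines the constant $c_q$ in (1.4).

The *Bregman distance* on $E$ is

$$D(x,y)=\tfrac1p\|x\|^p-\langle x,Jy\rangle+\tfrac1q\|y\|^p.$$

For nonempty closed convex sets $C\subset E$ and $Q\subset F$, the projections are

$$\Pi_Cx=\operatorname*{argmin}_{z\in C}D(z,x),\qquad P_Qy=\operatorname*{argmin}_{z\in Q}\tfrac1p\|y-z\|^p.$$

Both minimizers exist and are unique, since the spaces are reflexive and the objectives are continuous, coercive and strictly convex. Their first-order optimality conditions are

$$\langle z-\Pi_Cx,\,J\Pi_Cx-Jx\rangle\ge0\quad(z\in C),\qquad \langle P_Qy-z,\,J_p^F(y-P_Qy)\rangle\ge0\quad(z\in Q).\tag{2.2}$$

**Lemma 2.1** *For all $x,y,z\in E$,*

$$D(z,x)=D(z,y)+D(y,x)+\langle z-y,Jy-Jx\rangle.\tag{2.3}$$

*Consequently, if $C\subset E$ is closed and convex and $z\in C$, then*

$$D(z,\Pi_Cx)\le D(z,x)-D(\Pi_Cx,x).\tag{2.4}$$

*Moreover, if $Jy=\sum_kt_kJw_k$ is a finite sum with $\sum_kt_k=1$, then for all $z\in E$,*

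$$D(z,y)=\sum_kt_k\big[D(z,w_k)-D(y,w_k)\big].\tag{2.5}$$

*Proof* Expanding the definition of $D$ gives (2.3). For (2.4), take $y=\Pi_Cx$ and use (2.2). For (2.5), take $x=w_k$, multiply by $t_k$ and sum; the pairings cancel. □

**Lemma 2.2** *For all $x,y\in E$,*

$$\frac{c_q^{1-p}}{p}\|x-y\|^p\le D(x,y)\le\frac{c_q}{q}\|Jx-Jy\|^q.\tag{2.6}$$

*Proof* With $\eta=Jx-Jy$, inequality (2.1) says that $D(y,x)\le\frac{c_q}{q}\|\eta\|^q$. Exchanging $x$ and $y$ gives the upper bound. For arbitrary $\eta\in E^*$, Young's inequality gives $\frac1p\|x\|^p\ge\langle x,Jy+\eta\rangle-\frac1q\|Jy+\eta\|^q$. Hence, by (2.1),

$$D(x,y)\ge\langle x-y,\eta\rangle-\tfrac{c_q}{q}\|\eta\|^q.$$

The choice $\eta=c_q^{1-p}J(x-y)$ gives the lower bound. □

## 3 Main Result

Conditions (C1)–(C4) imply conditions (A1)–(A3) below. The following theorem therefore contains Theorem 1.1.

**Theorem 3.1** *Let $E$ be $p$-uniformly convex and uniformly smooth, and let $F$ be reflexive, strictly convex and smooth. Assume that the set $\Omega$ in (1.1) is nonempty, that $u_n\to u$, and that (1.4) holds together with*

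- (A1) $\alpha_n\to0$ *and* $\sum_n(1-\beta_n)\alpha_n=\infty$;
- (A2) $\alpha_n/\kappa_n\to0$;
- (A3) $\alpha_n/a_{n,i}\to0$ *for* $i=1,\dots,M$.

*Then the iteration (1.2)–(1.3) is well defined, and $\{x_n\}$ converges strongly to $x^*=\Pi_\Omega u$.*

*Proof* The set $\Omega$ is closed and convex, so $x^*$ exists. Put $\Gamma_n=D(x^*,x_n)$.

**Step 1: one gradient step.** Fix $n$ and $j$. Write $v=v_{n,j-1}$, $\tau=\tau_{n,j}$, $f=f_j(v)$, $g=\nabla f_j(v)$ and $r=r_{n,j}:=Av-P_{Q_j}Av$. Since $Ax^*\in Q_j$, (2.2) gives

$$\langle v-x^*,g\rangle=\langle r,J_p^Fr\rangle+\langle P_{Q_j}Av-Ax^*,J_p^Fr\rangle\ge\|r\|^p=pf.$$

Thus $g\ne0$ whenever $f\neq0$, and $\tau$ is well defined. Let $s_{n,j}=f/\|g\|$, with $s_{n,j}=0$ if $f=0$. Then

$$\tau f=\rho_ns_{n,j}^p,\qquad \|\tau g\|^q=\rho_n^qs_{n,j}^p,\qquad \|r\|^p=ps_{n,j}\|g\|\le ps_{n,j}\|A\|\|r\|^{p-1}.$$

Since $Jv-Jv_{n,j}=\tau g$, these relations and (2.6) give

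$$\|r_{n,j}\|\le p\|A\|s_{n,j},\qquad D(v_{n,j-1},v_{n,j})\le\tfrac{c_q}{q}\rho_n^qs_{n,j}^p.\tag{3.1}$$

By (2.3), it follows that

$$D(x^*,v_{n,j})=D(x^*,v)+D(v,v_{n,j})-\tau\langle v-x^*,g\rangle\le D(x^*,v_{n,j-1})-\kappa_ns_{n,j}^p.\tag{3.2}$$

**Step 2: the recursion.** Put $w_{n,0}=v_{n,N}$ and $w_{n,i}=\Pi_{C_i}v_{n,N}$ for $1\le i\le M$. Summing (3.2) over $j$ and using (2.4), we obtain

$$D(x^*,w_{n,i})\le\Gamma_n-\kappa_n\sum_{j=1}^Ns_{n,j}^p-D(w_{n,i},v_{n,N}),\qquad 0\le i\le M.\tag{3.3}$$

With $\lambda_n=(1-\beta_n)\alpha_n$, the last two lines of (1.2) form one convex combination:

$$Jx_{n+1}=\beta_nJx_n+\lambda_nJu_n+(1-\beta_n)(1-\alpha_n)\sum_{i=0}^Ma_{n,i}Jw_{n,i}.$$

Apply (2.5) to it with $z=x^*$, insert (3.3), and drop the nonpositive terms containing $D(x_{n+1},x_n)$ and $D(x_{n+1},w_{n,0})$. The result is

$$\Gamma_{n+1}\le(1-\lambda_n)\Gamma_n+\lambda_n\big(D(x^*,u_n)-\Psi_n\big),\tag{3.4}$$

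where

$$\Psi_n=D(x_{n+1},u_n)+\frac{1-\alpha_n}{\alpha_n}\bigg(\kappa_n\sum_{j=1}^Ns_{n,j}^p+\sum_{i=1}^Ma_{n,i}\big[D(x_{n+1},w_{n,i})+D(w_{n,i},v_{n,N})\big]\bigg).$$

**Step 3: $\liminf_n\Psi_n\ge D(x^*,u)$.** We may assume that the lower limit is finite. In this step, $n$ runs through a subsequence along which $\Psi_n$ tends to it. Every term of $\Psi_n$ is nonnegative, and hence bounded along this subsequence.

The bound on $D(x_{n+1},u_n)$ and (2.6) show that $\{x_{n+1}\}$ is bounded. Passing to a further subsequence, we have $x_{n+1}\rightharpoonup w$ for some $w\in E$. The bounds on the other terms, together with (A1)–(A3), give

$$s_{n,j}\to0,\qquad D(x_{n+1},w_{n,i})\to0,\qquad D(w_{n,i},v_{n,N})\to0$$

for $1\le j\le N$ and $1\le i\le M$. Since $\{\rho_n\}$ is bounded, (3.1) gives $r_{n,j}\to0$ and $D(v_{n,j-1},v_{n,j})\to0$. By (2.6), for each $i\ge1$ the distance between neighbours in the list

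$$x_{n+1},\ w_{n,i},\ v_{n,N},\ v_{n,N-1},\ \dots,\ v_{n,0}$$

tends to zero. So all these points converge weakly to $w$. In particular,

$$C_i\ni w_{n,i}\rightharpoonup w,\qquad Q_j\ni Av_{n,j-1}-r_{n,j}\rightharpoonup Aw.$$

Closed convex sets are weakly closed, so $w\in\Omega$. Now $Ju_n\to Ju$ in norm, the norm of $E$ is weakly lower semicontinuous, and $x^*$ minimizes $D(\cdot,u)$ on $\Omega$. Therefore

$$\lim\Psi_n\ge\liminf D(x_{n+1},u_n)\ge D(w,u)\ge D(x^*,u).$$

**Step 4: conclusion.** Let $\varepsilon>0$. Since $D(x^*,u_n)\to D(x^*,u)$, Step 3 provides $m$ such that $D(x^*,u_n)-\Psi_n\le\varepsilon$ for all $n\ge m$. For these $n$, (3.4) gives $\Gamma_{n+1}-\varepsilon\le(1-\lambda_n)(\Gamma_n-\varepsilon)$, and hence

$$\Gamma_{n+1}\le\varepsilon+\Gamma_m\prod_{k=m}^n(1-\lambda_k).$$

The product tends to zero by (A1). Since $\varepsilon$ was arbitrary, $\Gamma_n\to0$, and $x_n\to x^*$ by (2.6). □

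**Remark 3.2** The proof differs from the earlier ones in the following respects.

(i) It uses neither Maingé's lemma nor a substitute such as those in [3, 14]. The monotonicity of $\{\Gamma_n\}$ plays no role.

(ii) Adding the residual device of [17] to the argument of [16] would remove the two cases, but it would leave four other steps:

- the inductive bound on the iterates, and the resulting bounds on the gradients;
- the perturbation inequality for the auxiliary function $V_p$ [16, (2.3)];
- the separate estimate showing that the anchored point is close to $x_n$;
- the passage from dual to primal increments by uniform continuity of $J^{-1}$.

None of these occurs above. The first three are replaced by (2.5) and the first estimate in (3.1), and the fourth by (2.6).

(iii) Beyond smoothness, the uniform smoothness of $E$ is used only to obtain $Ju_n\to Ju$. If $u_n=u$ for all $n$, it suffices that $E$ be $p$-uniformly convex and smooth.

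In Hilbert spaces we may take $p=q=2$ and $c_2=1$. Then $J=I$, $\Pi_C=P_C$ and $\kappa_n=\frac12\rho_n(4-\rho_n)$, which gives the following extension of [16, Corollary 3.4].

**Corollary 3.3** *Let $E$ and $F$ be real Hilbert spaces, with $p=q=2$ and $c_2=1$. Assume that $\Omega\ne\emptyset$, $u_n\to u$, that (1.4), (A1) and (A3) hold, and that $\alpha_n/(\rho_n(4-\rho_n))\to0$. Then the sequence given by (1.2)–(1.3) converges strongly to $P_\Omega u$.*

The choice $M=N=1$, $a_{n,0}=0$, $a_{n,1}=1$ is allowed by (1.4). It gives the following extension of [16, Corollary 3.5].

**Corollary 3.4** *Let $E$ and $F$ be as in Theorem 3.1, with $M=N=1$, $\Omega\ne\emptyset$ and $u_n\to u$. Let $\alpha_n,\beta_n,\rho_n$ satisfy (1.4), (A1) and (A2), and let $\tau_{n,1}$ be given by (1.3) with $v_{n,0}=x_n$. Then, for any $x_1\in E$, the iteration*

$$\begin{cases}y_n=\Pi_{C_1}J^{-1}\big(Jx_n-\tau_{n,1}\nabla f_1(x_n)\big),\\ x_{n+1}=J^{-1}\big(\beta_nJx_n+(1-\beta_n)(\alpha_nJu_n+(1-\alpha_n)Jy_n)\big)\end{cases}$$

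*converges strongly to $\Pi_\Omega u$.*

## 4 Examples

The following examples show that several hypotheses of Theorem 3.1 cannot be weakened in the obvious way. In all of them $E=F=\mathbb R$, $p=q=2$, $c_2=1$, $A=I$, $N=1$, $x_1=1$, $\alpha_n=1/(n+1)$ and $\Omega=\{0\}$.

**Example 4.1** Let $M=1$ and $u_n=1$.

(i) Take $C_1=\{0\}$, $Q_1=\mathbb R$, $\beta_n=0$, $\rho_n=2$ and $a_{n,1}=\alpha_n$. Then

$$x_{n+1}=\alpha_n+(1-\alpha_n)^2x_n.$$

If $x_n\ge\frac12$, then $x_{n+1}\ge\frac12(1+\alpha_n^2)$, so $x_n\ge\frac12$ for all $n$. Thus boundedness of the ratios in (A3) is not enough.

(ii) Take $C_1=\mathbb R$, $Q_1=\{0\}$, $\beta_n=0$, $a_{n,1}=\frac12$ and $\rho_n=2\alpha_n$. The recursion is the same as in (i), and $\alpha_n/\kappa_n\to\frac14$. Thus boundedness of the ratio in (A2) is not enough.

(iii) Take $C_1=\{0\}$, $Q_1=\mathbb R$, $\rho_n=2$, $a_{n,1}=\frac12$ and $\beta_n=1-2^{-n}$. The iterates are positive and $x_{n+1}\ge\beta_nx_n$, so $x_n\ge\prod_{k\ge1}(1-2^{-k})>0$. Thus the series in (A1) cannot be replaced by $\sum_n\alpha_n$.

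**Example 4.2** Let $M=4$, $C_i=\{0\}$ for all $i$, $Q_1=\mathbb R$, $u_n=0$, $\beta_n=0$ and $\rho_n=2$. Take $a_{n,i}=\frac34$ for $i\ge1$ and $a_{n,0}=-2$. All hypotheses of Theorem 1.1 hold except $a_{n,0}\ge0$, and $x_n=(-2)^{n-1}/n$ diverges.
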